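# Robust Edge Adaptation without Attacks: A Quasi-Polynomial Law for Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge device that adapts in real time cannot afford adversarial training. Robust federated meta-learning asks source nodes to do this work in advance, so that a target node with only clean data still obtains a robust model. We determine how much the federation must transfer. Consider regression with a linear head on $d$ features, any set of admissible input perturbations, and any log-concave distribution of tasks. We show that $\exp(O(\log^2 d/\eta))$ source nodes, and as many bits, bring the target within a factor $1+\eta$ of robust training on its own task, on average over tasks. A matching lower bound holds for every adaptation procedure, already for Gaussian tasks and a quadratic Wasserstein ball. For Gaussian tasks and messages of polynomial size, the optimal factor is $\Theta(\log d)$, and one clean preconditioned gradient step followed by an affine map attains it up to the clean estimation error. Without structure in the task distribution, a constant factor requires $2^{\Omega(d)}$ bits.

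## I. Introduction

Robust training alternates between fitting a model and attacking it, which is too slow for many edge devices. Lin, Yang and Zhang [1] proposed moving the attacks to a federation of source nodes. These nodes meta-train against a Wasserstein ball of distributions, a platform forwards the result, and the target takes one gradient step on clean samples. They prove that a relaxed meta-objective has a unique minimizer and observe robustness experimentally. They do not compare the target's model with the one it could have obtained by running attacks itself.

Their guiding question concerns the knowledge that the platform should pass to the target. For robustness, it has a quantitative form: *how much must be transferred before the target no longer needs to run attacks?*

Two answers seem plausible. If an initialization and a preconditioner suffice, the message has polynomial size. However, the robust solution depends nonlinearly on the task, so the platform might instead need an exponentially large table of solutions. We show that the correct size is quasi-polynomial, and we determine its exponent up to a constant factor.

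Our contributions are as follows. Factors refer to the square root of the robust squared loss, averaged over tasks before taking the root.

- We give a one-round federated algorithm that attains the factor $1+\eta$ with $\exp(O(\log^2d/\eta))$ source nodes. It applies to every threat model and to task distributions that are log-concave or have independent coordinates. The number of nodes does not depend on the transport cost, the radius or any condition number.
- We prove that $\exp(\Omega(\log^2d/\eta))$ bits are necessary. The federation may have unlimited computing power, and the target may know its task exactly and use an arbitrary nonlinear head.
- For Gaussian tasks, we show that the best factor with $B$ bits is $1+\Theta(\log^2d/\log B)$. In particular, no architecture of polynomial size improves on affine adaptation by more than a constant in the worst case.
- For unrestricted task distributions, we show that the factor can be $\Omega(\sqrt{d/\log B})$.

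## II. Related Work

The method of [1] combines MAML [2] with Wasserstein robust training [3]. Goldblum et al. [4] and Wang et al. [5] also find empirically that robustness survives clean adaptation. Nern et al. [6] bound the robust loss of a head through its norm and the sensitivity of the features. Xing et al. [7] analyze this inheritance in two-layer networks, and Garg et al. [8] construct robust features spectrally. Other work treats the generalization of MAML [9] and the convergence of robust federated training [10]. These results do not determine the resources needed to match robust training on each task.

Finn and Levine [11] show that a large enough network can imitate any learning rule through gradient steps, which leaves its size as the main question. Learning a map from problems to solutions is known as amortized optimization [12]. Our estimator is a version of the low-degree algorithm of Linial, Mansour and Nisan [13]. Learning a convex set under the Gaussian measure takes $\exp(\tilde\Theta(\sqrt d))$ samples [14]. We need far fewer because we seek a good objective value and do not reconstruct the minimizer.

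The closest mathematical result is Pisier's logarithmic bound on the $K$-convexity constant [15]. The affine Gaussian case of our upper bound is essentially his inequality, and Lemma 2 extends his method to every degree. Bourgain [16] showed that the inequality is sharp. Our converse follows his idea of realizing a bounded polynomial with few features, but it applies to all protocols and to factors close to one. It also uses incomplete polynomials in the sense of Lorentz [17].

For log-concave tasks, we use the diffusion associated with a moment measure [18], [19] and Kolesnikov's curvature bound [20]. The use of Wang's Harnack inequality [21] to count eigenvalues follows E. Milman [22].

## III. Attack-Free Robust Adaptation

Throughout, $c$ and $C$ are positive absolute constants, $d$ exceeds an absolute constant, and $|\cdot|$ is the Euclidean norm.

### A. Problem Formulation

The nodes share an input distribution $P$ and a frozen feature map $\Psi$ with values in $\mathbb R^d$. A task is a vector $w\in\mathbb R^k$, where $k\le d$, and its labels are
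$$y=f_0(x)+\langle w,f(x)\rangle+\xi .$$
Here $f_0$ and $f$ are square integrable, and $\xi$ is independent centered noise of finite variance. The labels need not be linear in $\Psi$. Tasks are drawn independently from a known distribution $\mu$. For the upper bounds, we change coordinates so that $\mu$ is isotropic, meaning centered with identity covariance.

A *threat model* is a nonempty set $\mathcal U$ of laws of $(x,\xi,x')$, each having the clean marginal on $(x,\xi)$. The robust loss of a head $h:\mathbb R^d\to\mathbb R$ is
$$R(h;w)=\sup_{\Pi\in\mathcal U}\mathbb E_\Pi\big(h(\Psi(x'))-y\big)^2. \tag{1}$$
The adversary thus knows both the task and the head.

A label-preserving Wasserstein ball consists of the laws whose expected transport cost from $x$ to $x'$ is within a budget. Bounded perturbations in any norm are another example. The objective of [1] adds the clean loss to the worst-case loss. Up to a factor of two, it is obtained by mixing each $\Pi$ equally with the unperturbed law.

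We identify $\theta\in\mathbb R^d$ with the head $\langle\theta,\cdot\rangle$ and assume that linear heads have finite robust loss. For $(t,w)\in\mathbb R^{k+1}$, define
$$N(\theta,(t,w))=\sup_{\Pi\in\mathcal U}\big\|\langle\theta,\Psi(x')\rangle-t(f_0(x)+\xi)-\langle w,f(x)\rangle\big\|_{L^2(\Pi)} .$$
This is a seminorm. Writing $z=(1,w)$, we have $R(\theta;w)=N(\theta,z)^2$.

Let $\theta^\star(w)$ be the minimizer of $N(\cdot,z)$ with least Euclidean norm. We compare an adaptation rule $w\mapsto h_w$ with robust training through
$$\mathrm{Err}^2=\mathbb E_w R(h_w;w),\qquad \mathrm{OPT}^2=\mathbb E_wR(\theta^\star(w);w).$$

A *$B$-bit attack-free protocol* for $\mu$ consists of an encoder and a decoder, both possibly randomized. The encoder represents the federation: it sees the whole instance and sends at most $B$ bits. The decoder represents the target: it chooses a head from the message, its task $w$, and the clean law of $(\Psi(x),y)$. It has no other access to the threat model or to the features of perturbed inputs. Section IV-B replaces knowledge of $w$ by finitely many clean samples.

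Counting bits requires some limit on numerical scale. We call an instance *regular* if $\mathrm{OPT}>0$ and, for all $\theta\in\mathbb R^d$ and $z\in\mathbb R^{k+1}$,
$$N(\theta,0)\ge2^{-d}|\theta|\,\mathrm{OPT},\qquad N(\theta,z)\le2^d|(\theta,z)|\,\mathrm{OPT}.$$
A protocol *attains the factor $\lambda$* if, on every regular instance, $\mathrm{Err}\le\lambda\,\mathrm{OPT}$ with probability at least $1-1/d$ over the message. Our upper bounds use regularity only for rounding.

### B. Federated Smoothing of Robust Solutions

The map $\theta^\star$ can be very complicated. By convexity, however, an average of good solutions is a good solution for the average task. We therefore look for an averaging operator that preserves the task and has small approximate rank.

**Definition 1.** Let $\Lambda\le d$. An *$(n,\Lambda)$-smoother* for $\mu$ is an operator $T=\int Q_s\,d\nu(s)$ on $L^2(\mu)$. Each $Q_s$ is a Markov operator preserving $\mu$, and $\nu$ is a signed measure of total variation at most $\Lambda$. We require
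$$T1=1,\qquad \|T\,\mathrm{id}-\mathrm{id}\|_2\le d^{-4},\qquad \|T-T_0\|_{\rm op}\le d^{-4},$$
where $\mathrm{id}(w)=w$ and $T_0=\sum_\alpha m_\alpha\,e_\alpha\otimes e_\alpha$ for at most $n$ orthonormal functions $e_\alpha$ and real numbers $m_\alpha$.

A smoother depends only on $\mu$ and $d$, so it can be fixed before the threat is known.

> **Algorithm 1: Federated smoothing**
>
> 1. Each of $M$ source nodes solves its own robust problem and uploads $w_i$ and $\theta_i=\theta^\star(w_i)$.
> 2. The platform fits a linear map $A$ by least squares to the pairs $(z_i,\theta_i)$ of the first $M_1=\lfloor M/2\rfloor$ nodes.
> 3. Over the remaining $M_2$ nodes, it computes
> $$\hat u_\alpha=\frac1{M_2}\sum_i(\theta_i-Az_i)\,\mathbf 1\{|z_i|\le d^6\}\,e_\alpha(w_i).$$
> 4. It sends $A$ and the vectors $m_\alpha\hat u_\alpha$. The target uses the linear head
> $$\hat\theta(w)=Az+\sum_\alpha m_\alpha\hat u_\alpha e_\alpha(w).$$

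## IV. Performance Analysis

We first bound the number of source nodes, and then account for the target's limited data. Proofs are in the appendices.

### A. Guarantee for Meta-Training

**Lemma 1.** *Let $\mu$ be isotropic, with $\mathbb Ew_j^4\le d$ for every coordinate, and suppose it has an $(n,\Lambda)$-smoother. If $M\ge d^{22}n$, then with probability at least $1-1/d$, Algorithm 1 satisfies*
$$\mathrm{Err}\le(\Lambda+d^{-2})\,\mathrm{OPT}.$$
*On a regular instance, rounding the message to $d^4n^2$ bits adds at most $d^{-2}\mathrm{OPT}$.*

The threat model enters the proof through John's theorem, which compares any norm with a Euclidean norm up to a factor $\sqrt d$. Inverse polynomial Euclidean accuracy is therefore enough for every threat. It remains to construct smoothers.

**Lemma 2.** *For every integer $r\ge1$, the measure $N(0,I_k)$ has a $\big((k+1)^r,\ 1+440\log d/r\big)$-smoother whose functions $e_\alpha$ are polynomials of degree at most $r$.*

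For other distributions, we need a Markov operator that contracts the task by a scalar factor and has few large eigenvalues.

**Lemma 3.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^k$, and let $\rho\in(0,1)$ and $\varepsilon>0$. There is a compact, self-adjoint, positive semidefinite Markov operator $Q$ on $L^2(\mu)$ with*
$$\|Q\,\mathrm{id}-\rho\,\mathrm{id}\|_2\le\varepsilon .$$
*For every $r>0$, it has at most $3(9k)^{2r}$ eigenvalues of size at least $\rho^r$, counted with multiplicity.*

**Theorem 1.** *For every feature map and threat model, Algorithm 1 has the following guarantees with probability at least $1-1/d$.*

*(a) Suppose that $\mu$ is log-concave, or has independent coordinates with $\mathbb Ew_j^4\le d$. If $1/d\le\eta\le1$ and $M\ge\exp(C\log^2d/\eta)$, then*
$$\mathrm{Err}\le(1+\eta)\,\mathrm{OPT}.$$

*(b) Suppose that $\mu$ is Gaussian and $d^{30}\le M\le e^d$. Then*
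$$\mathrm{Err}\le\Big(1+\frac{C\log^2d}{\log M}\Big)\mathrm{OPT}.$$
*The factor $C\log d$ is attained with an affine map $\hat\theta$.*

*In both cases, at most $M$ bits need to reach the target on a regular instance.*

The proof uses only that $N$ is a seminorm. The theorem therefore also covers the worst-case $L^p$ norm of the residual, for any $p\ge1$.

### B. Fast Adaptation from Clean Samples

Now suppose that the target knows the clean task model and has $K$ clean samples. It draws $\hat w$ from the posterior of its task and deploys $\hat\theta(\hat w)$. Let
$$e_K^2=\mathbb E\,\big\|\langle w-\mathbb E[w\mid\text{samples}],f\rangle\big\|_{L^2(P)}^2$$
be the Bayes excess risk of clean $K$-shot learning.

**Theorem 2.** *If a fixed map $\hat\theta$ satisfies $\mathrm{Err}\le\lambda\,\mathrm{OPT}$, then*
$$\big(\mathbb E\,R(\hat\theta(\hat w);w)\big)^{1/2}\le\lambda\,\mathrm{OPT}+\sqrt2\,e_K .$$

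If $\mathcal U$ contains the unperturbed law, every $K$-shot learner with a linear head has root loss at least $\max(\mathrm{OPT},e_K)$, even when it runs attacks. Our target is thus within a factor $\lambda+\sqrt2$ of the best such learner, for every $K$.

For Gaussian tasks and noise $N(0,s^2)$ with $s>0$, the posterior draw is one preconditioned gradient step [23]. Let $X$ have rows $f(x_j)^\top$, and put $b_j=y_j-f_0(x_j)$. Draw $w^0\sim N(0,I_k)$ and $\xi^0\sim N(0,s^2I_K)$, and set
$$\hat w=w^0-(X^\top X+s^2I)^{-1}X^\top(Xw^0+\xi^0-b). \tag{2}$$

## V. Limits of Attack-Free Adaptation

### A. A Matching Lower Bound

In our hard instances, a perturbation in direction $v$ leaves a random signature $F(v)$ in otherwise unused features. Robust training learns to read the signature and cancel part of the attack. We build $F$ from high-degree monomials only, so a short message reveals almost nothing about its value in a random direction. The next lemma measures how much these monomials can cancel. Write $\|q\|_1$ for the sum of the absolute coefficients of a polynomial $q$.

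**Lemma 4.** *For all integers $r,\ell\ge1$, there is an odd polynomial $q$, all of whose monomials have degrees between $r$ and $4(r+\ell)$, such that*
$$\|q\|_1\le729^\ell,\qquad \max_{|t|\le1}|t-q(t)|\le\Big(1+\frac{\ell}{28r}\Big)^{-1}.$$

**Theorem 3.** *Let $\mu=N(0,I_k)$ with $k=\lfloor\sqrt d\rfloor$, and let $d\le B\le\exp(d^{1/20})$. If a $B$-bit attack-free protocol attains the factor $\lambda$, then*
$$\lambda\ge1+\frac{c\log^2d}{\log B}.$$
*This holds for arbitrary heads and noiseless labels. It holds within either of the following families of Wasserstein threats:*

*(i) $\Psi$ is the identity, and the cost is $\|x-x'\|^2$ for a norm depending on the instance;*

*(ii) the cost is $|x-x'|^2$, as in the experiments of [1], and $\Psi$ depends on the instance.*

**Corollary 1.** *For $d^{-1/30}\le\eta\le1$, the number of bits needed to attain the factor $1+\eta$, in the worst case over log-concave task distributions, is*
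$$\exp\big(\Theta(\log^2d/\eta)\big).$$
*For $d^{30}\le B\le\exp(d^{1/20})$, the best factor attainable with $B$ bits, in the worst case over Gaussian task distributions, is*
$$1+\Theta(\log^2d/\log B).$$

The converse also bounds the size of the federation. Suppose that each source node uploads $d^{O(1)}$ bits and the platform has no other knowledge of the instance. Treating all uploads together as the message shows that $\exp(\Omega(\log^2d/\eta))$ nodes are necessary.

### B. The Role of the Task Distribution

**Theorem 4.** *For $d\le B\le e^{cd}$, there is a finitely supported task distribution for which every $B$-bit attack-free protocol has factor at least $c\sqrt{d/\log B}$.*

Some assumption on $\mu$ is therefore needed in Theorem 1. Without one, a constant factor takes exponentially many bits.

## VI. Conclusion

For log-concave tasks, transferring near-optimal robustness to an attack-free target costs $\exp(\Theta(\log^2d/\eta))$ bits. For Gaussian tasks and polynomial resources, one clean step followed by an affine map is optimal up to a constant factor and the clean estimation error.

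These are asymptotic information bounds with unoptimized constants. The upper bounds assume a shared input distribution, a known clean task model and exact robust training at the sources. The benchmark is the best linear head, and we do not show that the log-concave smoother can be computed efficiently. The converse uses instances with long descriptions and does not cover targets that probe perturbed inputs. Classification losses and node-dependent input distributions remain open.

## Appendix A. Proof of Lemma 1

**The affine fit.** The function $\mathrm{opt}(z)=\min_\theta N(\theta,z)$ is a seminorm on $\mathbb R^{k+1}$. Since $\mathbb Ezz^\top=I$, the $j$-th basis vector equals $\mathbb E[z_jz]$. Its seminorm is at most $\mathrm{OPT}$, by the Jensen and Cauchy–Schwarz inequalities. Hence
$$\mathrm{opt}(z)\le\sqrt{2d}\,|z|\,\mathrm{OPT}. \tag{3}$$

Let $\hat\Sigma=M_1^{-1}\sum_{i\le M_1}z_iz_i^\top$. We have $\mathbb E|z|^4\le4d^3$, so $\mathbb E\|\hat\Sigma-I\|_F^2\le4d^3/M_1$. By Markov's inequality, with probability at least $1-2/(3d)$,
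$$\hat\Sigma\succeq I/2,\qquad \sum_{i\le M_1}\mathrm{opt}(z_i)^2\le3dM_1\mathrm{OPT}^2 .$$
Fix a first batch with these properties.

For any $z\in\mathbb R^{k+1}$, put $c_i=z^\top\hat\Sigma^{-1}z_i/M_1$. Then $(Az,z)=\sum_ic_i(\theta_i,z_i)$ and $\sum_ic_i^2\le2|z|^2/M_1$. Therefore
$$N(Az,z)\le\sqrt{6d}\,|z|\,\mathrm{OPT}. \tag{4}$$

All the vectors $\theta^\star(w)$ are orthogonal to the null space of $N(\cdot,0)$. On its orthogonal complement, John's theorem gives a Euclidean norm with
$$N(\theta,0)\le|\theta|_E\le\sqrt d\,N(\theta,0).$$
By (3) and (4), the residual $u(w)=\theta^\star(w)-Az$ satisfies
$$|u(w)|_E\le4d\,|z|\,\mathrm{OPT}. \tag{5}$$

**The smoothed rule.** Let $T$ act coordinatewise, and put $\theta^\circ=Az+Tu$. As functions of $w$,
$$(\theta^\circ,z)=T(\theta^\star,z)+\big(A(z-Tz),\,z-Tz\big).$$
By Jensen's inequality, the seminorm of the first term is at most $\int Q_s(\mathrm{opt})\,d|\nu|(s)$. The $L^2(\mu)$ norm of this function is at most $\Lambda\,\mathrm{OPT}$. Applying (4) to the second term gives
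$$\|N(\theta^\circ,z)\|_2\le(\Lambda+3d^{-7/2})\,\mathrm{OPT}. \tag{6}$$

**Estimation.** Put $\bar u=u\,\mathbf 1\{|z|\le d^6\}$ and $\bar u_\alpha=\mathbb E[\bar ue_\alpha]$. Then
$$\hat\theta-\theta^\circ=T(\bar u-u)+(T_0-T)\bar u+\sum_\alpha m_\alpha(\hat u_\alpha-\bar u_\alpha)e_\alpha .$$
We measure these terms in $L^2(\mu;|\cdot|_E)$, where scalar operators keep their operator norms.

By (5), $\|T\|\le d$ and $\mathbb E[|z|^2;|z|>d^6]\le4d^{-9}$, the first term has norm at most $8d^{-5/2}\mathrm{OPT}$. The second has norm at most $6d^{-5/2}\mathrm{OPT}$.

For the third, $|m_\alpha|\le2d$ and $|\bar u|_E\le4d^7\mathrm{OPT}$. Its expected squared norm is thus at most $64d^{16}n\,\mathrm{OPT}^2/M_2$. With probability at least $1-1/(3d)$, its norm is at most $20d^{-5/2}\mathrm{OPT}$. Adding these bounds to (6) proves the first claim.

**Rounding.** On a regular instance, the preceding bounds show that every transmitted scalar has magnitude at most $2^{3d}$. There are at most $3d^2n$ scalars. Round each to a multiple of $2^{-2d}/n$. This uses at most $d^4n^2$ bits and changes $\hat\theta$ by at most $4d\,2^{-2d}$ in $L^2(\mu)$. By regularity, $\mathrm{Err}$ changes by at most $d^{-2}\mathrm{OPT}$. ∎

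## Appendix B. Proof of Lemma 2

Let $L=5\log d$. We construct a signed measure $\nu$ on $[-1,1]$ whose moments $m_j$ satisfy
$$m_0=m_1=1,\qquad |m_j|\le44Le^{-L}\quad(j>r),\qquad \|\nu\|\le1+88L/r. \tag{7}$$

If $r\ge L$, take $\rho=e^{-L/r}$ and $\nu=\rho^{-1}\delta_\rho-(\rho^{-1}-1)\delta_0$. Then $m_j=\rho^{j-1}$ for $j\ge1$, and $\|\nu\|\le1+4L/r$.

Suppose that $r<L$. Consider a real polynomial
$$p(t)=at+\sum_{j>r}c_jt^j,\qquad \max_{[-1,1]}|p|\le1,\qquad\sum_j|c_j|\le e^L .$$
Evaluating at $1$ gives $|a|\le1+e^L$, so $|p|\le e^{2L}$ on the unit disc.

On the upper half-disc, the harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $0$ on the diameter and $1$ on the arc. It is at most $2|\zeta|$ when $|\zeta|\le1/4$. The maximum principle for $\log|p|$ and conjugation symmetry give
$$|p(\zeta)|\le e^{4L|\zeta|}\qquad(|\zeta|\le1/4).$$

Cauchy's estimate on the circle of radius $s=r/(4L)$ yields $|c_j|\le e^rs^{-j}$. At $t=s/(2e)$, we obtain $\sum_{j>r}|c_j|t^j\le1$. Hence $|a|\le2/t\le44L/r$. By homogeneity, every polynomial of this form satisfies
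$$|a|\le\frac{44L}{r}\Big(\max_{[-1,1]}|p|+e^{-L}\sum_j|c_j|\Big).$$

The Hahn–Banach and Riesz theorems, applied in $C[-1,1]\oplus\ell_1$, now give a representation
$$a=\int p\,d\nu_0+e^{-L}\sum_{j>r}\beta_jc_j,\qquad \|\nu_0\|\le44L/r,\quad|\beta_j|\le44L/r.$$
Testing on monomials gives the conditions in (7) for $m_1$ and for $j>r$. Adding a multiple of $\delta_0$ makes $m_0=1$ and leaves total variation at most $1+88L/r$.

For $\rho\in[-1,1]$, define $Q_\rho g(w)=\mathbb Eg(\rho w+\sqrt{1-\rho^2}\,w')$, where $w'$ is standard Gaussian. This Markov operator preserves $\mu$ and multiplies Hermite polynomials of degree $j$ by $\rho^j$. Thus $T=\int Q_\rho\,d\nu(\rho)$ multiplies them by $m_j$.

By (7), $T$ fixes affine functions and is within $d^{-4}$ of its truncation to degrees at most $r$. The rank of this truncation is at most $(k+1)^r$. ∎

## Appendix C. Proof of Lemma 3

We use three known results.

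1. *Contraction* [24]. If $\nabla^2U\preceq\beta I$ and $\nabla^2V\succeq\alpha I$ with $\alpha>0$, the Brenier map from $e^{-U}$ to $e^{-V}$ is $\sqrt{\beta/\alpha}$-Lipschitz.
2. *Curvature* [20]. Suppose that a smooth Brenier map $\nabla\psi$ sends $e^{-U}$ to $e^{-V}$, with $V$ convex. The weighted manifold $(\mathbb R^k,\nabla^2\psi,e^{-U}dx)$ has Bakry–Émery Ricci tensor at least $\frac12\nabla^2U$. Its generator is
$$\mathcal Lg=\mathrm{tr}\big((\nabla^2\psi)^{-1}\nabla^2g\big)-\langle\nabla V(\nabla\psi),\nabla g\rangle .$$
3. *Harnack and concentration inequalities* [21], [26]. Consider a complete weighted manifold with a probability measure and Bakry–Émery curvature at least $1/2$. Its semigroup satisfies
$$(P_tg(x))^2\le P_t(g^2)(x')\exp\Big(\frac{\mathrm{dist}(x,x')^2}{2(e^t-1)}\Big).$$
Every $1$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/4}$.

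First suppose that $\mu=e^{-V}$ is centered, with $V$ smooth and $aI\preceq\nabla^2V\preceq bI$ for some $0<a\le b$. Isotropy is not needed in this case.

**The moment map.** We recall the existence of the moment map [18], [19], with the Hessian bounds that we need. Let $\mathcal K$ consist of the convex functions with $\psi(0)=0$, $\nabla\psi(0)=0$ and $b^{-1}I\preceq\nabla^2\psi\preceq a^{-1}I$. This set is convex and compact under locally uniform convergence.

Given $\psi\in\mathcal K$, take the Brenier potential from the density proportional to $e^{-\psi}$ to $\mu$. Translate it so that its minimum is zero and is attained at the origin. The contraction theorem, applied to the map and to its inverse, shows that the result lies in $\mathcal K$. This operation is continuous by stability of Brenier maps, so it has a fixed point $\psi$ by the Schauder–Tychonoff theorem.

If $X$ has density proportional to $e^{-\psi}$, then $\nabla\psi(X-x_0)\sim\mu$ for some $x_0$. Both $\nabla\psi(X-x_0)$ and $\nabla\psi(X)$ have mean zero. Strong monotonicity of $\nabla\psi$ forces $x_0=0$. Thus
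$$\log\det\nabla^2\psi=V(\nabla\psi)-\psi+\text{const}, \tag{8}$$
and $\psi$ is smooth by interior regularity for the Monge–Ampère equation [25].

The metric $\nabla^2\psi$ is complete because it is comparable to the Euclidean metric. Fact 2 with $U=\psi$ gives curvature at least $1/2$. Differentiating (8) gives $\mathcal L\,\partial_j\psi=-\partial_j\psi$. These functions are square integrable, and completeness makes $\mathcal L$ essentially self-adjoint. In the coordinate $w=\nabla\psi(x)$, we conclude that
$$P_t\,\mathrm{id}=e^{-t}\,\mathrm{id}. \tag{9}$$

**Counting eigenvalues.** Bounding squared distance by the energy of a straight segment gives
$$\mathrm{dist}(x,x')^2\le\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle .$$
For independent copies $X,X'$, the right side has mean $2k$, by integration by parts. The function $D(x)=(\mathbb E\,\mathrm{dist}(x,X')^2)^{1/2}$ is therefore $1$-Lipschitz with mean at most $\sqrt{2k}$.

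Choose $t_0$ with $e^{t_0}=8k+1$. Divide the Harnack inequality by its exponential factor, integrate over $x'$, and apply Jensen's inequality. This gives
$$(P_{t_0}g(x))^2\le e^{D(x)^2/(16k)}\|g\|_2^2 .$$
Put $S=(D-\mathbb ED)_+$. Then $D^2\le4k+2S^2$, and concentration gives $\mathbb Ee^{S^2/8}\le2$. Consequently,
$$\|P_{t_0}\|_{\rm HS}^2\le\mathbb Ee^{D^2/(16k)}\le2e^{1/4}<3 .$$
So $-\mathcal L$ has discrete spectrum, with at most $3e^{2t_0r}\le3(9k)^{2r}$ eigenvalues in $[0,r]$. Together with (9), this proves the lemma for $Q=P_t$, where $e^{-t}=\rho$.

**General log-concave measures.** Convolve $\mu$ with a narrow Gaussian, multiply the density by $e^{-a|w|^2/2}$, normalize and recenter. For small parameters, the resulting measure $\mu'$ has the form treated above. It can be coupled with $\mu$ so that $\|w-w'\|_2\le\varepsilon/2$.

Let $Hg(w')=\mathbb E[g(w)\mid w']$, and put $Q=H^*P_tH$, using the semigroup of $\mu'$. This is a compact, self-adjoint, positive semidefinite Markov operator. Each of $H$ and $H^*$ changes the identity map by at most $\varepsilon/2$ in $L^2$, so $\|Q\,\mathrm{id}-\rho\,\mathrm{id}\|_2\le\varepsilon$. Since $H$ is a contraction, the ordered eigenvalues of $Q$ are at most those of $P_t$. ∎

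## Appendix D. Proof of Theorem 1

**(a)** Put $\rho=(1+\eta/4)^{-1}$ and $r=\lceil25\log d/\eta\rceil$, so that $\rho^r\le d^{-5}$. We need a compact, self-adjoint, positive semidefinite Markov operator $Q$ with $\|Q\,\mathrm{id}-\rho\,\mathrm{id}\|_2\le d^{-5}$ and at most $d^{Cr}$ eigenvalues above $d^{-5}$.

For log-concave $\mu$, Lemma 3 provides it. The fourth moments of the coordinates are bounded by an absolute constant, as Lemma 1 requires.

For independent coordinates, let $g=d^7$. Partition $[-g,g]$ into intervals of length $1/g$, and use its complement as one more cell. Let $Q$ independently redraw each coordinate from its own cell with probability $\rho$, and from its whole marginal otherwise.

Then $Q\,\mathrm{id}=\rho\bar w$, where $\bar w$ is the vector of conditional means on the cells. We have $\mathbb E|w-\bar w|^2\le d(1+d)/g^2\le d^{-10}$. Each coordinate operator has eigenvalue $1$ once, eigenvalue $\rho$ at most $2g^2$ times, and is zero otherwise. Their tensor product has at most $(1+2kg^2)^r$ eigenvalues of size at least $\rho^r$.

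In both cases, set
$$T=\rho^{-1}Q-(\rho^{-1}-1)\,\mathbb E_\mu .$$
Keep the eigenfunctions of $Q$ with eigenvalues above $d^{-5}$, using an eigenbasis that contains the constant function. This shows that $T$ is a $(d^{Cr},1+\eta/2)$-smoother. Lemma 1 completes the proof.

**(b)** Apply Lemma 2 with $r=\lfloor\log M/(8\log d)\rfloor$. Then $n\le M^{1/4}$, so both $d^{22}n$ and $d^4n^2$ are at most $M$. Lemma 1 gives the stated bound. Taking $r=1$ gives the affine rule. ∎

## Appendix E. Proof of Theorem 2

Given the samples, $w$ and $\hat w$ are independent and identically distributed. Hence $\hat w\sim\mu$ and
$$\mathbb E\|\langle\hat w-w,f\rangle\|_{L^2(P)}^2=2e_K^2 .$$
Every law in $\mathcal U$ has the clean marginal, so
$$N(\hat\theta(\hat w),(1,w))\le N(\hat\theta(\hat w),(1,\hat w))+\|\langle\hat w-w,f\rangle\|_{L^2(P)} .$$
Taking $L^2$ norms proves the theorem.

To verify (2), put $H=X^\top X+s^2I$. Given the samples, the vector in (2) is Gaussian with mean $H^{-1}X^\top b$ and covariance $s^2H^{-1}$. This is the posterior law. ∎

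## Appendix F. Proof of Lemma 4

Let $s$ be an even polynomial with $0\le s\le1$ on $[-1,1]$, and let $a\ge1$ be an integer. Define
$$q(t)=t\sum_{i=a}^{2a-1}\binom{2a-1}{i}s(t)^i(1-s(t))^{2a-1-i}.$$
This polynomial is odd and divisible by $s^a$, and $\|q\|_1\le(1+2\|s\|_1)^{2a}$. The sum is a binomial tail probability. A union bound over sets of $a$ failures gives
$$|t-q(t)|\le|t|\min\Big\{1,\ \tfrac14\big(4(1-s(t))\big)^a\Big\}. \tag{10}$$

**Case $\ell<3r$.** Take $m=\lceil r/\ell\rceil\le4r/\ell$, $s=t^{2m}$ and $a=\ell$. The degree conditions hold, and $\|q\|_1\le9^\ell$.

If $s(t)\ge3/4$, the right side of (10) is at most $1/4$. Otherwise, it is at most $(3/4)^{1/(2m)}$. Both values are at most $(1+1/(7m))^{-1}$, which proves the claim.

**Case $\ell\ge3r$.** Let $m\ge3$ be the largest odd integer at most $\ell/r$, so that $m\ge3\ell/(5r)$. The Chebyshev polynomial $T_m$ satisfies $|T_m(t)|\le\min(1,m|t|)$ on $[-1,1]$, $|T_m'(0)|=m$, and $\|T_m\|_1\le3^m$. Take
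$$s(t)=1-\Big(\frac{T_m(t)}{mt}\Big)^2,\qquad a=r.$$
Then $t^2$ divides $s$, the degree conditions hold, and $\|q\|_1\le27^{2mr}\le729^\ell$.

For $|t|\le2/m$, the right side of (10) is at most $2/m$. For $|t|>2/m$, we have $4(1-s)\le4/(mt)^2<1$, so it is at most $1/(2m)$. Finally, $m/2\ge1+m/6\ge1+\ell/(10r)$. ∎

## Appendix G. Proofs of Theorem 3 and Corollary 1

Set
$$n=d-k,\qquad r=\Big\lceil\frac{40\log B}{\log d}\Big\rceil,\qquad\ell=\Big\lfloor\frac{\log d}{70}\Big\rfloor,\qquad\gamma=\frac{\ell}{28r}.$$
Then $r\le d^{1/20}$ and $d^{-1/20}/28\le\gamma\le\log d$. Let $q=\sum_jc_jt^j$ be given by Lemma 4, and put $S=\|q\|_1\le d^{1/10}$.

**Random signatures.** For unit vectors $v\in\mathbb R^k$, define the unit vectors
$$\phi(v)=\bigoplus_j\sqrt{|c_j|/S}\;v^{\otimes j},\qquad \tilde\phi(v)=\bigoplus_j\mathrm{sign}(c_j)\sqrt{|c_j|/S}\;v^{\otimes j}.$$
Both maps are odd and $d$-Lipschitz, and
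$$S\langle\tilde\phi(v),\phi(v')\rangle=q(\langle v,v'\rangle),\qquad|\langle\phi(v),\phi(v')\rangle|\le|\langle v,v'\rangle|^r. \tag{11}$$
Let $G$ be a matrix with $n$ rows and independent $N(0,1/n)$ entries. Put $F=G\phi$ and $\tilde F=G\tilde\phi$.

We use the matrix deviation inequality [27]. For a bounded symmetric set $\mathcal T$ of Gaussian width $W$, with probability at least $1-2e^{-s^2}$,
$$\sup_{p\in\mathcal T}\big||Gp|-|p|\big|\le C\Big(W+s\sup_{p\in\mathcal T}|p|\Big)\Big/\sqrt n .$$
Apply it to all vectors $\phi(v)$, $\tilde\phi(v)$ and $\tilde\phi(v)\pm\phi(v')$. This set has $\varepsilon$-covering number at most $(Cd/\varepsilon)^{2k}$, so Dudley's bound gives $W\le C\sqrt{k\log d}$.

Take $s=\sqrt k$ and use polarization. With probability at least $1-1/d$, for all unit $v,v'$,
$$|F(v)|,\ |\tilde F(v)|\le2,\qquad\big|S\langle\tilde F(v),F(v')\rangle-q(\langle v,v'\rangle)\big|\le d^{-1/8}. \tag{12}$$

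**The instances.** Let $u(v)=(v,F(v))\in\mathbb R^d$, and define the symmetric convex body
$$\mathcal B=\mathrm{conv}\{u(v):|v|=1\}+\{p:|p|\le1/d\}.$$
The clean features are $(\zeta,0)$, with $\zeta\sim N(0,d^2I_k)$, and the label is $y=\langle w,\zeta\rangle$. Their law does not depend on $G$. The transport budget is one.

For family (i), take $\Psi$ to be the identity and use the norm with unit ball $\mathcal B$. For family (ii), take inputs $(x_1,x_2)\in\mathbb R^d\times\mathbb R^k$ and set
$$\Psi(x_1,x_2)=x_1/d+|x_2|\,u(x_2/|x_2|),$$
where the second term is zero at $x_2=0$. Clean inputs have $x_1=d(\zeta,0)$ and $x_2=0$.

In both families, a perturbation of length $t$ moves the features by an element of $t\mathcal B$. Each displacement $\pm u(v)$, and each displacement of Euclidean length $1/d$, is achievable at cost at most one.

**Robust training.** Assume (12). Write $v=w/|w|$ and consider the head
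$$\theta_w=|w|\big(v,-S\tilde F(v)\big).$$
It has zero clean error. By Lemma 4 and (12),
$$\sup_{p\in\mathcal B}|\langle\theta_w,p\rangle|\le\beta|w|,\qquad\beta=\frac1{1+\gamma}+2d^{-1/8}.$$
It follows that
$$\mathrm{OPT}^2\le\beta^2k. \tag{13}$$

These instances are regular. A feature displacement of length $1/d$ parallel to $\theta$, with an independent random sign, gives $N(\theta,z)\ge|\theta|/d$ for every $z$. The clean loss gives $N(\theta,(1,w))\ge d|\theta_{1:k}-w|$. Together these imply $\mathrm{OPT}\ge\sqrt k/(2d)$. Also, $N(\theta,z)\le(d+4)|\theta|+d|z|$.

**What the message reveals.** Let $\mathsf m$ be the message produced for the random matrix $G$, defined arbitrarily on irregular instances. For fixed $v$, let $\Delta(v)$ be the total variation distance between the law of $(\mathsf m,F(v))$ and the product of its marginals. We claim that, for uniform $v$,
$$\mathbb E_v\Delta(v)\le2/B. \tag{14}$$

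Draw $J=B^3$ independent uniform directions $v_i$, and let $\Gamma$ be the Gram matrix of the vectors $\phi(v_i)$. For independent uniform directions,
$$\mathbb E\langle v,v'\rangle^{2r}=\prod_{i<r}\frac{2i+1}{k+2i}\le(2r/k)^r\le d^{-r/4}\le B^{-10}.$$
By (11), $\mathbb E\|\Gamma-I\|_F^2\le B^{-4}$. Thus $\|\Gamma-I\|_F^2\le B^{-3}$ with probability at least $1-1/B$.

Fix such directions. Subadditivity of conditional differential entropy gives
$$\sum_iI(F(v_i);\mathsf m)\le I\big((F(v_i))_{i\le J};\mathsf m\big)-\frac n2\log\det\Gamma\le2B .$$
For the last inequality, the message has entropy at most $(B+1)\log2$. Moreover, $-\log\det\Gamma\le\|\Gamma-I\|_F^2$, since $\Gamma-I$ has trace zero and operator norm at most $1/2$.

By the Pinsker and Jensen inequalities, $J^{-1}\sum_i\Delta(v_i)\le1/B$. Averaging over the directions proves (14).

**The attack.** Given $w$, move the features by $\sigma u(v)$, where $v=w/|w|$ and $\sigma$ is an independent uniform sign. The head sees $(\zeta',\sigma F(v))$, where $\zeta'=\zeta+\sigma v$. The correct label is $\langle w,\zeta'\rangle-\sigma|w|$.

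Let $\hat\sigma$ be the number
$$\frac{\langle w,\zeta'\rangle-h_w(\zeta',\sigma F(v))}{|w|},$$
clipped to $[-1,1]$. The squared prediction error is at least
$$|w|^2(\hat\sigma-\sigma)^2\ge|w|^2(1-2\sigma\hat\sigma).$$
Consequently,
$$\mathrm{Err}^2\ge k(1-2Z),\qquad Z=k^{-1}\,\mathbb E\big[|w|^2\sigma\hat\sigma\mid G,\mathsf m\big]\in[-1,1]. \tag{15}$$

Suppose that $F(v)$ were replaced by an independent $N(0,I_n/n)$ vector. By symmetry, its product with $\sigma$ would carry no information about $\sigma$. Given $w$ and $\mathsf m$, the mean of $\sigma\hat\sigma$ would then be at most
$$\mathrm{TV}\big(N(v,d^2I),N(-v,d^2I)\big)\le1/d.$$
Given $w$, the replacement changes the mean of $\sigma\hat\sigma$ by at most $2\Delta(v)$. Since $|w|$ is independent of $v$, (14) yields $\mathbb EZ\le5/d$.

Now suppose that the protocol attains the factor $\lambda$. With probability at least $1-2/d$, both (12) and its guarantee hold. On that event, (13) and (15) give $1-2Z\le\lambda^2\beta^2$. Otherwise $1-2Z\le3$. Taking expectations gives $\lambda^2\beta^2\ge1-16/d$. Therefore
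$$\lambda\ge\frac{(1+\gamma)(1-16/d)}{1+2(1+\gamma)d^{-1/8}}\ge1+\frac\gamma2\ge1+\frac{c\log^2d}{\log B}.$$
This proves Theorem 3.

The upper bounds in Corollary 1 follow from Theorem 1. The lower bounds follow from Theorem 3, after padding messages shorter than $d$ bits. Messages longer than $\exp(d^{1/20})$ already satisfy the first claimed bound, because $\eta\ge d^{-1/30}$. ∎

## Appendix H. Proof of Theorem 4

Let $k=\lfloor d/2\rfloor$, $n=d-k$, $J=B^3$ and $\beta=C\sqrt{\log B/d}$. The constant in the range of $B$ is chosen so that $\beta\le1/4$.

Concentration on the sphere and a union bound give unit vectors $v_1,\dots,v_J\in\mathbb R^k$ with $|\langle v_i,v_j\rangle|\le\beta$ for $i\ne j$. Let $\mu$ be uniform on them.

Draw independent $F_i\sim N(0,I_n/n)$. By Bernstein's inequality and a union bound, with probability at least $1-1/d$,
$$|\langle F_i,F_j\rangle-\mathbf 1\{i=j\}|\le\beta\qquad\text{for all }i,j.$$
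Use family (i) of Appendix G with the displacements $\pm(v_i,F_i)$. For task $v_i$, the head $(v_i,-F_i)$ has zero clean error. Its inner product with every point of $\mathcal B$ is at most $3\beta$ in magnitude. Hence $\mathrm{OPT}\le3\beta$, and regularity follows as before.

Independence gives $\sum_iI(F_i;\mathsf m)\le2B$, so (14) holds for a uniformly chosen task. The same attack gives (15), with $\mathbb E|w|^2=1$ in place of $k$. A protocol with factor $\lambda$ must therefore satisfy $9\lambda^2\beta^2\ge1-16/d$, which gives $\lambda\ge c\sqrt{d/\log B}$. ∎
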